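# Learning deep nets without reversing them: A polynomial-time algorithm for the shadow distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Liang and Ma introduced the *shadow distribution*, a deep generative model made of dense Gaussian weights, RELU gates and dropout. They asked for a provably correct algorithm that learns it.

This paper gives such an algorithm for nets whose layers have comparable widths, about $n$, and nearly linear sparsity.

(i) From $n^3$ unlabeled samples, and in time $n^C$ for an absolute constant $C$, it recovers every weight matrix to relative error $n^{-1/12}$. The depth can be of order $\log n/\log\log n$.

(ii) The layers may all have width $(1+o(1))n$ and the same dropout rate. The algorithm never infers the hidden variables of a sample, and it succeeds in cases where such inference is provably impossible.

(iii) It uses only the first three moments of the data. Up to a constant factor, no algorithm based on polynomially many nonadaptive statistical queries can reach a greater depth.

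## 1 Introduction

A generative model for a deep net raises two algorithmic problems. **Inference** asks for the hidden layers, given the weights and one observation. **Learning** asks for the weights, given only unlabeled observations. The hope that generative models can replace labeled data rests on the second.

Arora, Liang and Ma (2015) studied a model in which each layer applies a dense random matrix, then RELU, then dropout. They proved, for up to three layers, that the transposed net performs inference if the number of active units grows quickly enough towards the observed layer. Learning was left as an open problem.

The usual plan for learning is to find the bottom weights, infer the first hidden layer of every sample, and repeat. This plan needs every layer to preserve the information in the layer above. Dropout works against that requirement. When the widths and dropout rates are equal, a layer has no more active units than the layer it should encode.

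We show that the weights can be learned without inference. Our algorithm passes *moments* up the net. From the second and third cumulants of one layer it computes the weights above that layer, together with the second and third cumulants of the next layer. For example, suppose that each unit is kept with probability $\rho=1/\log^2 n$, and that the width grows by a factor $1+\rho$ per layer. Then the whole net is learned in polynomial time up to depth $\Omega(\log n/\log\log n)$, although all widths are $(1+o(1))n$ (Theorem 3.1). With exactly equal widths, we recover $\Omega(\log\log n)$ layers to vanishing error.

To our knowledge, this is the first polynomial-time guarantee for learning a densely connected RELU generative net of growing depth from its outputs alone.

Two further results describe its scope. The depth $\Theta(\log n/\log(1/\rho))$ is optimal for nonadaptive statistical queries, and hence for the method of moments (Theorem 4.1). Also, the algorithm learns nets in which no procedure can correlate with the first hidden layer of a finite-precision sample, even if it knows all the weights (Proposition 4.2).

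### 1.1 Related Work and Notation

The closest learning result is due to Arora, Bhaskara, Ge and Ma (2014). They learn threshold nets on sparse random graphs of degree $d\le n^{1/5}$. The number of active units grows by a factor of about $d/2$ per layer, and their algorithm infers each hidden layer before it learns the next. Allen-Zhu and Li (2023) learn RELU generators of constant depth in which a linear image of every hidden layer is observed. Wu, Dimakis and Sanghavi (2019) learn one RELU layer. For worst-case weights, one hidden layer is already hard for statistical queries (Chen, Li and Li, 2022). Guarantees at large depth are known for tree-structured models and for hierarchies of labels (Mossel, 2016; Ren et al., 2026; Daniely, 2026).

Our tensor algorithm borrows whitening and power iteration from Anandkumar et al. (2014). It borrows random contractions and spectral trimming from Ma, Shi and Steurer (2016) and Schramm and Steurer (2017). Jaffe et al. (2018) use tensor eigenvectors to learn one layer of dependent binary units. Robust decomposition treats dependence among hidden units as a systematic error. That error is too large to pass to a second layer, and our main algorithmic step removes it.

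Wu et al. (2026) propagate cumulants forward through a random net with known weights, in order to estimate its mean output. Theorem 3.2 is a statement of this kind. We prove it directly, for RELU with dropout and with errors uniform in the depth. It builds on the standard recursion for correlations in random nets (Cho and Saul, 2009; Schoenholz et al., 2017).

**Notation.** We write $r(z)=\max(z,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a vector, matrix or tensor $A$ with $d$ rows, put $|A|=\|A\|_F/\sqrt d$. The operation $\operatorname{off}$ sets to zero every entry with a repeated index.

For a symmetric 3-tensor $T$, the contractions $T(u)$, $T(u,v)$ and $T(u,v,w)$ are a matrix, a vector and a scalar. We put $\|T\|=\max_{\|u\|=1}\|T(u)\|_F$, the spectral norm of the $d\times d^2$ flattening. The tensor $M\cdot T$ is obtained by applying $M$ in every mode. The sum of the three cyclic shifts of $u\otimes v\otimes w$ is written $[u,v,w]$.

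Unless stated otherwise, $\mathbb E$, $\operatorname{Cov}$ and cumulants $\kappa$ refer to a sample drawn with the weights fixed. Averages over weights are written $\mathbb E_W$. The letter $C$ denotes absolute constants, and all dimensions are sufficiently large. Running times are in real arithmetic, with spectral decompositions and explicit scalar functions as primitives. The facts (T1)–(T5) are collected in Appendix D.

## 2 Learning a single layer

The net has widths $n_0,\dots,n_\ell$ and keep rates $\rho_0,\dots,\rho_\ell$. The matrix $W_j\in\mathbb R^{n_j\times n_{j+1}}$ has independent $\mathcal N(0,1/n_{j+1})$ entries, drawn once. A sample is generated by

$$y^{(\ell)}\sim\mathcal N(0,I),\qquad h^{(j)}=\sqrt{2/\rho_j}\,D_j\,r(y^{(j)}),\qquad y^{(j)}=W_jh^{(j+1)}\ \ (j<\ell),\qquad x=h^{(0)}.\tag{1}$$

Each $D_j$ is diagonal with independent Bernoulli$(\rho_j)$ entries, drawn afresh for every sample. The learner sees only $x$.

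This is the model of Arora, Liang and Ma, up to known scalings that commute with $r$. For the top layer they suggest a random support with Gaussian values. We use the nonnegative version of this choice, with independent coordinates.

**Theorem 2.1 (Informal version of Theorem 2.3).** *From estimates of the second and third cumulants of $h^{(j)}$, one can estimate $W_j$ and the second and third cumulants of $h^{(j+1)}$ in polynomial time. If $W_j$ is well conditioned, the error grows by a factor polynomial in the inverse keep rates.*

### 2.1 Why dropout helps learning

Consider one unit with keep rate $p$ and input $t+Z$, where $Z\sim\mathcal N(0,s^2)$. Let $\mu(t)$ and $\sigma(t)$ be the mean and standard deviation of its output. With $D\sim\text{Bernoulli}(p)$, define

$$f_k(t,z)=\mathbb E_D\left(\frac{\sqrt{2/p}\,D\,r(t+z)-\mu(t)}{\sigma(t)}\right)^k.$$

We need four Hermite coefficients of these functions. With weak derivatives in $z$, evaluated at $Z$, they are

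$$\beta(t)=\mathbb E\,\partial_zf_1,\qquad \gamma(t)=\frac{\mathbb E\,\partial_z^2f_1}{\beta(t)^2},\qquad\theta(t)=\frac{\mathbb E\,\partial_zf_2}{\beta(t)},\qquad\lambda(t)=\mathbb Ef_3 .$$

Now let the input to a whole layer have mean $t$, covariance $S$ and third cumulant $U$. Put $B=\operatorname{diag}\beta(t_a)$ and $\Gamma=B\operatorname{off}(S)B$, with columns $\Gamma_a$. Define $\Phi(t,S,U)=(K,T)$ by

$$K=I+\Gamma,\qquad T=\sum_a\lambda(t_a)e_a^{\otimes3}+\sum_a\theta(t_a)[e_a,e_a,\Gamma_a]+\operatorname{off}\big(B\cdot U+\Xi(t,\Gamma)\big),\tag2$$

where $\Xi(t,\Gamma)=\sum_a\gamma(t_a)[e_a,\Gamma_a,\Gamma_a]$. Theorem 3.2 will show that $K$ and $T$ approximate the covariance and third cumulant of the standardized outputs.

Here is the intuition when all keep rates equal $p$. Dropout makes each unit skewed, so the first sum in (2) has norm about $p^{-1/2}$. The remaining terms have norm $O(p^{1/2})$. Treating them as noise, a tensor decomposition finds the units to relative error about $p$. However, the next layer enters through $B\cdot U$, whose relative size is only $p^{3/2}$. It would be lost in that error.

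The remedy comes from the entries with a repeated index:

$$T_{aaa}=\lambda(t_a),\qquad T_{aab}=\theta(t_a)K_{ab}\quad(a\ne b).\tag3$$

The first identity determines $t_a$. For $d$ units, the second identity and $K_{aa}=1$ then give $d^2$ equations for the unknown change of basis. These equations involve none of the unknown upper weights. Solving them removes the systematic error, after which (2) can be solved for the off-diagonal parts of $S$ and $U$.

### 2.2 Formal proof of single-layer recovery

Put $\Lambda=4/\sqrt{\pi p}$. Call $(t,S,U)$ *regular* for $(p,s)$ if

$$p,\ |s-1|,\ \|t\|_\infty\le t_*,\qquad\|S\|\le32,\qquad\|U\|\le300\,p^{-3/2}.$$

**Lemma 2.2.** *There is an absolute $C$ such that, for every $\delta>0$, the following holds for small enough $t_*$ and $p,|s-1|\le t_*$. On $[-t_*,t_*]$:*

- *$\sigma$, $\lambda/\Lambda$ and $\theta/\Lambda$ are $C$-Lipschitz, with values in $[1-\delta,1+\delta]$;*
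- *$\mu/\sqrt p$, $\beta/\sqrt p$ and $\sqrt p\,\gamma$ are $C$-Lipschitz, with values in $[1/C,C]$;*
- *$d\lambda/dt\le-\Lambda/C$.*

*Moreover, for regular $(t,S,U)$ we have $\|K-I\|\le\delta$ and $\|T/\Lambda-\sum_ae_a^{\otimes3}\|\le2\delta$.*

We fix $\delta$ as a sufficiently small absolute constant, and then fix $t_*$. Arguments of $\lambda^{-1}$ are always clipped to $\lambda([-t_*,t_*])$.

Comparing the terms of $\Xi$ slice by slice gives

$$\|\Xi(t,\Gamma)-\Xi(\hat t,\hat\Gamma)\|_F\le Cp^{-1/2}(1+L)^2\big(\|t-\hat t\|+\|\Gamma-\hat\Gamma\|_F\big),\tag4$$

whenever $\|t\|_\infty,\|\hat t\|_\infty\le t_*$ and the columns of $\Gamma,\hat\Gamma$ have norm at most $L$.

The next theorem uses only spectral properties of $W$. Primes mark the upper layer, whose scalar functions are formed with $(p',s')$.

**Theorem 2.3 (Single-layer recovery).** *Let $(t,S,U)$ and $(t',S',U')$ be regular, in dimensions $d$ and $d'$ with $d'\le d\le2d'$. Let their images under $\Phi$ be $(K,T)$ and $(K',T')$. Let $\rho\le\min(p,p')$, $\varepsilon\ge1/d$ and $0<\eta\le1$. Suppose that:*

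1. *$S=AK'A^T$ and $U=A\cdot T'$, where $A=W\operatorname{diag}\sigma(t')$;*
2. *$\|W\|\le3$, and at most $\omega d'$ singular values of $W$ are below $2\eta$;*
3. *$|S-s^2I-\operatorname{off}S|\le\varepsilon$ and $|U-\operatorname{off}U|\le\varepsilon$.*

*Suppose we are given the scalar parameters, and symmetric $\hat K,\hat T$ with $\|\hat K\|\le4$ and $|\hat K-K|,|\hat T-T|\le\varepsilon$. Then in time $d^C$ we can compute $\hat W,\hat K',\hat T',\hat t,\hat t'$, with $\|\hat W\|\le C$ and $\|\hat K'\|\le4$. With probability at least $1-e^{-d}$, after a relabeling of the upper units, each of the five estimates has error in $|\cdot|$ at most*

$$\rho^{-C}\big(\eta^{-5}\varepsilon+\sqrt\omega\big).$$

The main step is the following lemma, which solves equations (3). It is proved in Appendix A, along with Lemma 2.2. Its error tends to zero with $\varepsilon$, even though $X$ may stay a constant distance from an orthogonal tensor.

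**Lemma 2.4.** *For every $C_0$ there are $\delta_0>0$ and $C$ with the following property. Let $V\in\mathbb R^{d\times d'}$, with $d'\le d\le 2d'$, have unit columns $v_a$. Let $v_a^*$ be the columns of $V^*=V(V^TV)^{-1}$. Let $X$ be a symmetric tensor such that*

$$\|V^TV-I\|\le\delta_0,\qquad\Big\|X-\sum_av_a^{\otimes3}\Big\|\le\delta_0,$$

$$X(v_a,v_a)=x_av_a+\vartheta(x_a)(v_a^*-v_a),\qquad x_a=X(v_a,v_a,v_a),\tag5$$

*where $\vartheta:\mathbb R\to[-\delta_0,\delta_0]$ is known and $C_0$-Lipschitz. Suppose we are given a symmetric $\hat X$ with $|\hat X-X|\le\varepsilon$, where $\varepsilon\ge1/d$. Then in time $d^C$ we can compute:*

- *a symmetric $\bar X$ with $\|\bar X\|\le2$ and $|\bar X-X|\le10\varepsilon$;*
- *a matrix $\hat V$ with $|\hat V-V|\le C\varepsilon$ up to column order, with probability at least $1-e^{-d}$.*

*Proof of Theorem 2.3.*

**Undoing the nonlinearity.** Set $\hat t_a=\lambda^{-1}(\hat T_{aaa})$, so that $|\hat t-t|\le C\varepsilon$. With $\hat B=\operatorname{diag}\beta(\hat t_a)$ and $\hat\Gamma=\operatorname{off}\hat K$, define

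$$\hat S=s^2I+\hat B^{-1}\hat\Gamma\hat B^{-1},\qquad\hat U=\hat B^{-1}\cdot\operatorname{off}\big(\hat T-\Xi(\hat t,\hat\Gamma)\big).$$

On exact inputs these formulas return $s^2I+\operatorname{off}S$ and $\operatorname{off}U$. We have $\|\hat B^{-1}\|\le Cp^{-1/2}$, $|\hat B^{-1}-B^{-1}|\le Cp^{-1/2}\varepsilon$ and $\|\operatorname{off}(B\cdot U)\|\le C$. Hence (4), (T1) and hypothesis 3 give

$$|\hat S-S|,\ |\hat U-U|\le\varepsilon_1:=\rho^{-C}\varepsilon.$$

**Whitening.** Let $M=AK'^{1/2}$. Since $MM^T=S$, we can write $M=S^{1/2}O$ with $O^TO=I$. Define

$$V=OK'^{1/2},\qquad V^*=OK'^{-1/2},\qquad X=V^*\cdot T'/\Lambda'.$$

Then

$$V^TV=K',\qquad V^T\cdot X=T'/\Lambda',\qquad A=S^{1/2}V^*.\tag6$$

Let $\psi(z)=\min(z/\eta^3,z^{-1/2})$ for $z>0$, and $\psi(z)=0$ otherwise. This function is bounded by $\eta^{-1}$ and is $\eta^{-3}$-Lipschitz. At most $\omega d'$ singular values of $M$ are below $\eta$. Therefore $\|\psi(S)M\|\le1$ and $|\psi(S)M-O|\le\sqrt\omega$.

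Compute $\hat X=\psi(\hat S)\cdot\hat U/\Lambda'$. We have $\psi(S)\cdot U=(\psi(S)MK'^{-1/2})\cdot T'$ and $\|U\|\le C\Lambda'$. So (T1) and (T3) give

$$|\hat X-X|\le\varepsilon_2:=C(\eta^{-5}\varepsilon_1+\sqrt\omega).$$

**Decomposing.** The columns of $V$ are unit vectors, because $K'_{aa}=1$. Lemma 2.2 and (T1) give $\|X-\sum_a v_a^{\otimes3}\|\le C\delta$. By (3), (6) and $V^*K'=V$,

$$\Lambda'X(v_a,v_a)=\sum_bT'_{aab}v_b^*=\theta(t'_a)\,v_a+\big(\lambda(t'_a)-\theta(t'_a)\big)v_a^*.$$

This is (5), with $\vartheta(z)=(\lambda-\theta)(\lambda^{-1}(\Lambda'z))/\Lambda'$. The function $\vartheta$ is bounded by $2\delta$, and its Lipschitz constant is bounded independently of $\delta$. So Lemma 2.4 applies when $\delta$ is small. It returns $\bar X$ and $\hat V$ with errors at most $C\varepsilon_2$.

**Reading off the answer.** Apply $\min(z,2)$ to the singular values of $\hat V$ to get $Y$. Apply $\iota(z)=\min(4z,1/z)$ to them to get $\iota(\hat V)$. These two operations send $V$ to $V$ and to $V^*$, respectively. Let $\chi(z)=\min(z/\eta,\sqrt z,6)$ for $z>0$, and $\chi(z)=0$ otherwise. Output

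$$\hat K'=Y^TY,\qquad\hat T'=\Lambda'\,Y^T\cdot\bar X,\qquad\hat t'_a=\lambda^{-1}(\hat T'_{aaa}),\qquad\hat W=\chi(\hat S)\,\iota(\hat V)\operatorname{diag}\sigma(\hat t')^{-1}.$$

By (T3), $|Y-V|$ and $|\iota(\hat V)-V^*|$ are at most $C\varepsilon_2$, and $|\chi(\hat S)-S^{1/2}|\le\varepsilon_1/\eta+\sqrt\omega$. All matrix factors have bounded norm, and so does $\bar X$. Comparing with (6), every error is at most $C\Lambda'\varepsilon_2$. ∎

## 3 Full multilayer model

Write $n=n_\ell$ and $\rho=\min_j\rho_j$. For a sufficiently small absolute constant $c_0$, we assume the following throughout.

- **(A1)** $n_{j+1}\le n_j\le2n_{j+1}$ for $j<\ell$.
- **(A2)** $\rho_j\le c_0/\log n$ for $1\le j\le\ell$, and $\rho_{j+1}\ge\rho_j^3$ for $1\le j<\ell$.
- **(A3)** $\ell$, $1/\rho$ and $n_0/n$ are at most $n^{c_0}$.

The observed layer may have a constant keep rate, including $\rho_0=1$. The assumptions allow equal hidden keep rates. They also allow $\rho_j=(\log n)^{-Cj}$, which for two layers lies in the reversible regime of Arora, Liang and Ma.

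**Theorem 3.1 (Multilayer learning).** *There are absolute constants $c_1>0$ and $C$, and an algorithm with the following guarantee. It receives the widths, the keep rates, an integer $m\le\ell$, and $n^3$ samples from (1). In time $n^C$ it outputs $\hat W_0,\dots,\hat W_{m-1}$.*

*With probability $1-O(n^{-c_0})$ over the weights, the samples and its own coins, there is one relabeling of the hidden units under which*

$$\|\hat W_j-W_j\|_F\le\varepsilon\|W_j\|_F\qquad\text{for all }j<m.$$

*Here $\varepsilon$ is as follows.*

*(i) If $n_j\ge(1+\rho)n_{j+1}$ for $j<m$, and $m\le c_1\log n/\log(1/\rho)$, then $\varepsilon=n^{-1/12}$.*

*(ii) In general, including equal widths, $\varepsilon=\rho^{-C}n^{-12^{-m-1}}$, provided this is at most $1$.*

*Moreover, suppose that $m=\ell$ in case (i). Then a sample $\hat x$ of the learned net can be coupled with $x$ so that $\mathbb E\|\hat x-x\|^2\le n^{-1/6}n_0$.*

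For scale, $\mathbb E\|x\|^2=(1+o(1))n_0$. When $1/\rho$ is polylogarithmic, part (i) covers $\Omega(\log n/\log\log n)$ layers, and part (ii) gives vanishing error for $m\le\frac15\log\log n$. The net may continue far above layer $m$.

To apply Theorem 2.3 repeatedly, we need to know that (2) describes the actual net. For standard Gaussians $G,G'$ with correlation $z$, let

$$J(z)=2\,\mathbb E\,r(G)r(G')=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi}.$$

Set $q_{\ell+1}=0$, $q_j=\rho_jJ(q_{j+1})$ and $s_j^2=1-q_{j+1}$. The learner knows these numbers, and $\rho_j/\pi\le q_j\le\rho_j$. Layer $j$ uses the parameters $(p,s)=(\rho_j,s_j)$.

Let $t_j=\mathbb Ey^{(j)}$, and standardize coordinatewise by $u^{(j)}=(h^{(j)}-\mu(t_j))/\sigma(t_j)$. Starting from $S_\ell=I$ and $U_\ell=0$, define

$$(K_j,T_j)=\Phi(t_j,S_j,U_j),\qquad A_j=W_j\operatorname{diag}\sigma(t_{j+1}),\qquad S_j=A_jK_{j+1}A_j^T,\qquad U_j=A_j\cdot T_{j+1}.$$

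We write $a\lesssim b$ if $a\le Cn^{Cc_0}b$, where $C$ depends on neither $c_0$ nor the layer.

**Theorem 3.2 (Moment propagation).** *Suppose also that $\rho_0\le\rho_1$. With probability $1-O(n^{-c_0})$ over the weights, the following hold for all $j$. We have $\|W_j\|\le3$, the triple $(t_j,S_j,U_j)$ is regular, and*

$$|\mathbb Eu^{(j)}|,\quad|\operatorname{Cov}u^{(j)}-K_j|,\quad|\kappa_3(u^{(j)})-T_j|,\quad|S_j-s_j^2I-\operatorname{off}S_j|,\quad|U_j-\operatorname{off}U_j|\ \lesssim\ n^{-1/8}.$$

*Also, $\max_a\mathbb Ex_a^{48}\lesssim1$.*

The proof is in Appendix B. It compares two independent samples from the same net. Each Hermite degree of a unit costs one factor of their centered overlap, which is about $n^{-1/2}$. Errors do not build up with depth, because dropout contracts them on the way down.

*Proof of Theorem 3.1.* By dropping further coordinates of $x$ and rescaling, we may assume $\rho_0\le\rho_1$. Work on the event of Theorem 3.2.

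**The observed layer.** Estimate every moment of $x$ of order at most three by its sample average. By (T5), each estimate has $L^{16}$ error $\lesssim n^{-3/2}$. By Markov's inequality and a union bound, all errors are at most $n^{-5/4}$, except with probability $\lesssim n^{-1}$. The resulting estimates of $\operatorname{Cov}x$ and $\kappa_3(x)$ have error $\lesssim n^{-1/4}$ in $|\cdot|$.

Clip the estimated variances to $[1/4,4]$, and let $\hat\sigma$ be the vector of their square roots. Since $K_0$ has unit diagonal, $|\hat\sigma-\sigma(t_0)|\lesssim n^{-1/8}$. Rescale both cumulants by $\operatorname{diag}(\hat\sigma)^{-1}$, and clip the eigenvalues of the rescaled covariance to $[0,4]$. By (T1) and (T3), this gives $\hat K_0$ and $\hat T_0$ with errors $\lesssim n^{-1/8}$. For small $c_0$, these errors and those of Theorem 3.2 are at most $\varepsilon_0:=n^{-1/10}$.

**The recursion.** Apply Theorem 2.3 to layers $j$ and $j+1$, for $j=0,\dots,m-1$. Each application passes its output, with its labeling, to the next. Let $\varepsilon_j\ge\varepsilon_0$ bound the error of the input at step $j$.

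In case (i), (T4) shows that the least singular value of $W_j$ is at least $\sqrt{1+\rho}-1-n^{-1/4}\ge\rho/4$. Take $\eta=\rho/8$ and $\omega=0$. Then we may take $\varepsilon_j=\rho^{-Cj}n^{-1/10}$.

In case (ii), take $\omega=\varepsilon_j^{1/6}$ and delete $\lfloor\omega n_{j+1}\rfloor$ fixed columns of $W_j$. By (T4), the remaining matrix has least singular value at least $\omega/4$. By interlacing, hypothesis 2 holds with $\eta=\omega/8$. The output error is then at most $\rho^{-C}\varepsilon_j^{1/12}$. So for $j\ge1$ we may take $\varepsilon_j=\rho^{-2C}n^{-12^{-j}/10}$.

Since $\|W_j\|_F\ge\sqrt{n_j}/2$ with high probability, both bounds on the weights follow.

**The distribution.** Suppose that $m=\ell$ in case (i). The algorithm makes one last correction, which matches the means. With $\hat\mu=\mu(\hat t_{j+1})$, it adds $(\hat t_j-\hat W_j\hat\mu)\hat\mu^T/\|\hat\mu\|^2$ to $\hat W_j$. By Lemma 2.2, this rank-one matrix has norm at most $C\rho^{-1/2}$. It therefore changes the error in $|\cdot|$ by less than $\varepsilon_0$.

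Put $\Delta=\hat W_j-W_j$ and $h=h^{(j+1)}$. Then $\Delta\,\mathbb Eh=\hat W_j(\mathbb Eh-\hat\mu)+\hat t_j-t_j$. Also, $\operatorname{Cov}h$ is a matrix of bounded norm plus a matrix $E$ with $|E|\le C\varepsilon_0$. Hence

$$\mathbb E\|\Delta h\|^2\le\|\Delta\,\mathbb Eh\|^2+C\|\Delta\|_F^2+\|\Delta\|\,\|\Delta\|_F\|E\|_F\le\rho^{-C}\varepsilon_\ell^2\,n_j.$$

Run the two nets with the same top vector and the same masks. For any keep rate, including the original $\rho_0$, we have $\mathbb E\|\hat h^{(j)}-h^{(j)}\|^2\le2\,\mathbb E\|\hat y^{(j)}-y^{(j)}\|^2$. So $e_j=(\mathbb E|\hat y^{(j)}-y^{(j)}|^2)^{1/2}$ satisfies $e_\ell=0$ and $e_j\le\rho^{-C}(e_{j+1}+\varepsilon_\ell)$. This gives $e_0\le\rho^{-C\ell}n^{-1/10}$ for a larger $C$, which suffices when $c_1$ is small. ∎

## 4 Limits on depth and on inference

A *nonadaptive statistical query algorithm with exponent $\alpha$* chooses $n^\alpha$ functions $g:\mathbb R^{n_0}\to[-1,1]$ in advance. An oracle returns each $\mathbb Eg(x)$ to within $n^{-\alpha}$ (Kearns, 1998). The algorithm may then compute for as long as it likes.

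Our algorithm can be run in this form with $\alpha=4$. It needs only the moments of order at most three, to accuracy $n^{-5/4}$, and truncating a monomial at $\pm n^2$ changes its mean by $\lesssim n^{-2}$.

**Theorem 4.1 (Depth limit).** *Fix $\alpha$, and suppose that $\rho_1\cdots\rho_i\le n^{-3\alpha-1}$ for some $i<\ell$. For every nonadaptive statistical query algorithm with exponent $\alpha$, there is a valid oracle for which the following holds with probability $1-o(1)$. Under every permutation of its rows and columns, the algorithm's estimate $\hat W$ of $W_i$ satisfies*

$$\langle\hat W,W_i\rangle\le2n^{-1/5}\|\hat W\|_F\|W_i\|_F.$$

Thus, for a common keep rate $\rho$ and widths as in Theorem 3.1(i), this class of algorithms learns $\Theta(\log n/\log(1/\rho))$ layers and no more.

Next, let $k_j=\rho_jn_j$, and let $\bar x$ be $x$ rounded to multiples of $n^{-10}$. Rounding changes the required moments by $\lesssim n^{-10}$, so Theorem 3.1 also holds for rounded samples.

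**Proposition 4.2 (Inference can be impossible).** *Suppose that $k_0\le k_1/\log^5n$. Let $w$ be any unit vector computed from $\bar x$ and the true weights. With probability $1-o(1)$,*

$$\langle w,h^{(1)}\rangle\le C\|h^{(1)}\|/\sqrt{\log n}.$$

Both results are proved in Appendix C.

## 5 Conclusions

For comparable widths and nearly linear sparsity, the shadow distribution can be learned in polynomial time at a depth that grows with the width. Reversibility is not needed. Three moments identify the weights, and they reach as deep, up to a constant factor, as any nonadaptive statistical query algorithm.

Several questions remain. We do not cover constant hidden keep rates, very sparse layers, or nets that widen towards the top. Our error bound does not improve with more samples, and the exponent in the running time is large. For exactly equal widths, there is a gap between our depth and the limit in Theorem 4.1. Finally, it is open whether gradient-based training achieves a similar guarantee.

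## References

- Z. Allen-Zhu and Y. Li. Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. ICLR, 2023.
- A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.
- S. Arora, A. Bhaskara, R. Ge and T. Ma. Provable bounds for learning some deep representations. ICML, 2014.
- S. Arora, Y. Liang and T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.
- S. Chen, J. Li and Y. Li. Learning (very) simple generative models is hard. NeurIPS, 2022.
- Y. Cho and L. Saul. Kernel methods for deep learning. NIPS, 2009.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
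- S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Annals of Statistics, 2001.
- A. Jaffe, R. Weiss, S. Carmi, Y. Kluger and B. Nadler. Learning binary latent variable models: A tensor eigenpair approach. arXiv:1802.09656, 2018.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
- E. Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.
- Y. Ren, Y. Dandi, F. Krzakala and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
- S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
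- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- S. Wu, A. Dimakis and S. Sanghavi. Learning distributions generated by one-layer ReLU networks. NeurIPS, 2019.
- W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

# Appendix

## A Complete proofs for one layer

*Proof of Lemma 2.2.* Let $M_0=\Pr[t+Z>0]$ and $M_k=\mathbb E\,r(t+Z)^k$, so that $\partial_tM_k=kM_{k-1}$ for $k\ge1$. Direct calculation gives

$$\mu=\sqrt{2p}\,M_1,\qquad\sigma^2=2M_2-2pM_1^2,\qquad\beta=\frac{\sqrt{2p}\,M_0}{\sigma},\qquad\gamma=\frac{\sigma\,\partial_tM_0}{\sqrt{2p}\,M_0^2},$$

$$\theta=\frac{4M_1(1-pM_0)}{\sqrt{2p}\,\sigma M_0},\qquad\lambda=\frac{4M_3-12pM_1M_2+8p^2M_1^3}{\sqrt{2p}\,\sigma^3}.$$

With the normalizations in the lemma, these are smooth functions of $(t,p,s)$ near $(0,0,1)$. At that point $M_0=M_2=1/2$, $M_1=\partial_tM_0=1/\sqrt{2\pi}$ and $M_3=2/\sqrt{2\pi}$. So $\sigma=\lambda/\Lambda=\theta/\Lambda=1$ there, the other three functions are positive, and

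$$\partial_t(\lambda/\Lambda)=\frac{3M_2}{M_3}-\frac{3M_1}{M_2}=\frac{3(\pi-4)}{2\sqrt{2\pi}}<0.$$

Continuity proves the scalar claims. For a regular triple, $\|B\|\le C\sqrt p$ and $\|\Gamma\|\le Cp$. By (T1) and (T2), the last two terms of $T$ in (2) have norm at most $C$. This is at most $\delta\Lambda$ when $t_*$ is small. ∎

*Proof of Lemma 2.4.* In this proof we write $\delta$ for $\delta_0$. Constants in $O(\cdot)$ depend only on $C_0$, while $C$ may also depend on $\delta$.

**Step 1: trimming.** By (T2), $\|X\|\le3/2$. Let $\Pi$ project away from the left singular vectors of the flattening of $\hat X$ whose singular values exceed $2$. Each such vector $w$ has $\|(\hat X-X)(w)\|_F\ge1/2$. So there are at most $4\|\hat X-X\|_F^2$ of them.

Set $\bar X=\Pi\cdot\hat X$ and $F=\bar X-X$. Then $\|\bar X\|\le2$, and (T1) gives $|F|\le10\varepsilon$.

Let $\epsilon_a=\|F(v_a)\|_F$, so that $\sum_a\epsilon_a^2\le2\|F\|_F^2$. Call $a$ *good* if $\epsilon_a\le\delta$. All but $C\varepsilon^2d$ indices are good. Since $|\langle v_a,v_b\rangle|\le\delta$ for $b\ne a$, and $\|V\|^2\le2$,

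$$\|\bar X(v_a)-v_av_a^T\|\le3\delta+\epsilon_a.\tag7$$

Call a unit vector $u$ *$\zeta$-stable* if $\|\bar X(u)-uu^T\|\le\zeta$. Any unit vector $u'$ is then $(\zeta+4\|u-u'\|)$-stable. Fix $\zeta=100\delta$.

**Step 2: candidates.** Repeat the following $\lceil d^{10/\delta^2}\rceil$ times. Draw $g\sim\mathcal N(0,I)$, compute a top unit eigenvector $u$ of $\bar X(g)$, and accept each of $\pm u$ that is $\zeta$-stable.

Fix a good $a$, and write $g=\alpha v_a+g_\perp$. The matrix $\bar X(g_\perp)$ is a Gaussian series with variance parameter at most $\|\bar X\|^2\le4$. By (T4), its norm is at most $4\sqrt{\log d}$ with probability at least $1/2$. Independently, $\alpha\ge4\sqrt{\log d}/\delta$ with probability at least $d^{-9/\delta^2}$.

When both events occur, (7) gives $\|\bar X(g)/\alpha-v_av_a^T\|\le5\delta$. By the Davis–Kahan inequality, one of $\pm u$ is then within $20\delta$ of $v_a$, and it is accepted. With probability at least $1-e^{-d}$, this happens in some trial for every good $a$.

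**Step 3: eigenvectors.** Let $P(w)=\bar X(w,w)/\|\bar X(w,w)\|$. An accepted $u$ satisfies $\|P(u)-u\|\le2\zeta$. Unit vectors $w,w'$ within $4\zeta$ of $u$ are $17\zeta$-stable, so

$$\bar X(w,w)-\bar X(w',w')=\big(\bar X(w)+\bar X(w')\big)(w-w')=\tfrac12\|w-w'\|^2(w-w')+O(\zeta\|w-w'\|).$$

Thus $P$ is $\frac12$-Lipschitz on this cap, and it maps the cap into itself. Replace each accepted vector by its $d$-th iterate. The new vectors are $17\zeta$-stable and satisfy $\|P(u)-u\|\le2^{-d}$.

Keep a maximal subfamily $u_1,\dots,u_N$ with pairwise distances greater than $1/2$. For any two $17\zeta$-stable vectors, the identity $\bar X(u)u'=\bar X(u')u$ gives

$$|\langle u,u'\rangle|\,\|u-u'\|\le34\zeta.$$

Hence distinct kept vectors satisfy $|\langle u_i,u_j\rangle|\le68\zeta$, and every discarded vector is within $40\zeta$ of a kept one. In particular, each good $v_a$ is within $45\zeta$ of a kept vector, and different good indices give different kept vectors.

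**Step 4: counting the kept vectors.** Let $Z_k$ have columns $u_i^{\otimes k}$, and let $\Psi$ be the flattening of $\bar X$. We have $\Psi u_i^{\otimes2}=l_iu_i+O(2^{-d})$ with $l_i\ge1/2$. Hence also $(\Psi\otimes I)u_i^{\otimes3}=l_iu_i^{\otimes2}+O(2^{-d})$. As $\|\Psi\|\le2$ and $N$ is polynomial in $d$,

$$\|Z_1\|\le4\|Z_2\|+1\le16\|Z_3\|+5.$$

On the other hand, the row sums of $Z_3^TZ_3$ give

$$\|Z_3\|^2\le1+68\zeta\max_i\sum_j\langle u_i,u_j\rangle^2\le1+68\zeta\|Z_1\|^2.$$

For small $\delta$, these two inequalities imply $\|Z_1\|\le42$. So $\sum_i\|F(u_i)\|_F^2\le42^2\|F\|_F^2$, and at most $C\varepsilon^2d$ kept vectors have $\|F(u_i)\|_F>\delta$.

Every other kept vector $u$ satisfies

$$1-O(\delta)\le\sum_a\langle u,v_a\rangle^3\le(1+\delta)\max_a\langle u,v_a\rangle.$$

It is therefore within $1/4$ of some $v_a$, and no two kept vectors can share this $a$. We conclude that $N\le d'+C\varepsilon^2d$.

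Discard arbitrary vectors, or add arbitrary unit vectors, until exactly $d'$ remain. Call the resulting matrix $\hat V$. After reordering its columns, there is a set $\mathcal G$ of good indices, missing at most $C\varepsilon^2d$ of all indices, on which $\|\hat v_a-v_a\|\le45\zeta\le\sqrt\delta$.

**Step 5: removing the systematic error.** Let $z_a$ be the columns of $\iota(\hat V)$, where $\iota(z)=\min(4z,1/z)$ acts on singular values. Then $\|z_a\|\le2$, and (T3) gives $\|\iota(\hat V)-V^*\|_F\le4\|\hat V-V\|_F$. Simultaneously replace every $\hat v_a$ by the normalization of

$$\bar X(\hat v_a,\hat v_a)-\vartheta\big(\bar X(\hat v_a,\hat v_a,\hat v_a)\big)(z_a-\hat v_a).\tag8$$

If this vector is zero, use any unit vector. By (5), expression (8) with $X,V$ in place of $\bar X,\hat V$ equals $x_av_a$, and $x_a\ge1/2$.

Put $\Delta_a=\hat v_a-v_a$. Using (7) and $\langle v_a,\Delta_a\rangle=-\|\Delta_a\|^2/2$,

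$$\bar X(\hat v_a,\hat v_a)-X(v_a,v_a)=F(v_a,v_a)+2\bar X(v_a)\Delta_a+\bar X(\Delta_a,\Delta_a)=O(\epsilon_a+\delta\|\Delta_a\|+\|\Delta_a\|^2).$$

The argument of $\vartheta$ in (8) is within $\epsilon_a+6\|\Delta_a\|$ of $x_a$. Also $|\vartheta|\le\delta$ and $\|v_a^*-v_a\|\le2\delta$. So the new error satisfies

$$\|\Delta_a^+\|=O\big(\epsilon_a+\|\Delta_a\|^2+\delta\|\Delta_a\|+\delta\|z_a-v_a^*\|\big).\tag9$$

For $a\in\mathcal G$ the right side is $O(\delta)$. Hence the bound $\|\Delta_a\|\le\sqrt\delta$ persists in every round. Use (9) on $\mathcal G$, and use $\|\Delta_a^+\|\le2$ elsewhere. This gives

$$|\Delta^+|\le C\varepsilon+O(\sqrt\delta)\,|\Delta|\le C\varepsilon+\tfrac12|\Delta|.$$

After $d$ rounds, $|\hat V-V|\le C\varepsilon$. ∎

## B Multilayer moment propagation

Put $\tau=n^{-1/2}$. Draw two independent samples from the same net, and mark the second by primes. Let

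$$N_j=\|h^{(j)}\|^2/n_j,\qquad R_j=\langle h^{(j)},h'^{(j)}\rangle/n_j.$$

**Lemma B.1.** *For each fixed $k\ge2$, the $L^k$ norms of $N_j-1$ and $R_j-q_j$, taken over both weights and samples, are at most $C_k\ell\tau/\rho$.*

*Proof.* Set $N_{\ell+1}=N'_{\ell+1}=1$ and $R_{\ell+1}=0$. Given the layers above, the pairs $(y_a^{(j)},y_a'^{(j)})$ are independent centered Gaussians. Their variances are $N_{j+1}$ and $N'_{j+1}$, and their covariance is $R_{j+1}$.

By homogeneity, $N_j$ is $N_{j+1}$ times an independent average of $n_j$ copies of $(2/\rho_j)D\,r(G)^2$. By (T5), this average is within $C_k\tau/\rho$ of $1$ in $L^k$. Hence $\|N_j-1\|_{L^k}\le(1+C_k\tau/\rho)^{\ell+1}-1$, which proves the first bound.

Let $M=(N_{j+1}N'_{j+1})^{1/2}$. The conditional mean of $R_j$ is $\rho_jMJ(R_{j+1}/M)$, and its conditional $L^k$ fluctuation is at most $C_kM\tau/\rho$. On the convex cone $|R|\le M$, the function $MJ(R/M)$ has partial derivatives $1-\arccos(z)/\pi$ and $\sqrt{1-z^2}/\pi$, where $z=R/M$. Both lie in $[0,1]$. Therefore

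$$\|R_j-q_j\|_{L^k}\le\rho_j\|R_{j+1}-q_{j+1}\|_{L^k}+C_k\ell\tau/\rho.$$

Since $\rho_j\le1/2$ for $j\ge1$, the second bound follows. ∎

Fix $j<\ell$. Write $h^{(j+1)}/\sqrt{n_{j+1}}=\bar h+\xi$, where $\bar h$ is the mean for the given weights. Let $w_a/\sqrt{n_{j+1}}$ be row $a$ of $W_j$. Then

$$y_a^{(j)}=t_a+Z_a,\qquad t_a=\langle w_a,\bar h\rangle,\qquad Z_a=\langle w_a,\xi\rangle,$$

where $t_a$ abbreviates coordinate $a$ of $t_j$. The vectors $w_a$ are standard Gaussian and independent of the upper weights.

Let $Q$ be the Gram matrix of $(\bar h,\xi,\xi')$, and let $Q_0=\operatorname{diag}(q_{j+1},s_j^2,s_j^2)$. With $R=R_{j+1}$, the entries of $Q$ are given by

$$\|\bar h\|^2=\mathbb ER,\qquad\langle\bar h,\xi\rangle=\mathbb E[R\mid\xi]-\mathbb ER,\qquad\|\xi\|^2=N_{j+1}-2\mathbb E[R\mid\xi]+\mathbb ER,$$

$$\langle\xi,\xi'\rangle=R-\mathbb E[R\mid\xi]-\mathbb E[R\mid\xi']+\mathbb ER.$$

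Lemma B.1 and Markov's inequality now show that, with probability at least $1-n^{-2c_0}$ over the upper weights,

$$\big(\mathbb E\|Q-Q_0\|^{48}\big)^{1/48}\lesssim\tau.\tag{10}$$

Say that $g(t,z)$ has *order* $k\in\{1,2,3\}$ if $|g(t,z)|\lesssim(1+|z|)^3$ and $\mathbb E[g(t,s_jG)G^i]=0$ for all $t$ and all $0\le i<k$.

**Lemma B.2.** *Fix upper weights that satisfy (10). Let $a_1,\dots,a_v$ be distinct, with $v\le4$, and let $g_i$ have order $k_i$. Then*

$$\mathbb E_{W_j}\,\kappa\big(g_1(t_{a_1},Z_{a_1}),\dots,g_v(t_{a_v},Z_{a_v})\big)^2\lesssim\tau^{k_1+\dots+k_v}.$$

*Proof.* For $g$ of order $k$, let $H_g(Q)=\mathbb E\,g(t,z)g(t,z')$, where $(t,z,z')\sim\mathcal N(0,Q)$. An $i$-th derivative of the Gaussian density with respect to $Q$ equals the density times a polynomial in $(t,z,z')$ of degree at most $2i$. The coefficients are polynomials in the entries of $Q^{-1}$.

If $i<k$, every monomial has degree less than $k$ in $z$ or in $z'$. At $Q_0$ the three variables are independent, so the monomial contributes zero. Thus all derivatives of $H_g$ of order less than $k$ vanish at $Q_0$.

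Put $\Delta=\|Q-Q_0\|$, and recall that $1/q_{j+1}\lesssim1$. If $\Delta\le q_{j+1}/2$, Taylor's theorem gives $|H_g(Q)|\lesssim\Delta^k$. Otherwise we use $|H_g(Q)|\lesssim(1+\Delta)^3$ and $1\lesssim\Delta^k$. In both cases, $|H_g(Q)|\lesssim\Delta^k(1+\Delta)^3$.

Write a squared moment as an expectation over $\xi$ and $\xi'$, and integrate the independent rows first. For any $I\subseteq\{1,\dots,v\}$, this and (10) give

$$\mathbb E_{W_j}\Big(\mathbb E\prod_{i\in I}g_i(t_{a_i},Z_{a_i})\Big)^2=\mathbb E\prod_{i\in I}H_{g_i}(Q)\lesssim\tau^{\sum_{i\in I}k_i}.$$

The cumulant is a linear combination, over partitions, of products of such moments. Different blocks use different rows, so their mean squares multiply. ∎

*Proof of Theorem 3.2.*

**Preliminary bounds.** Assume (10) at every layer. By (T4), $\|W_j\|\le3$ with high probability. Each $t_a$ is Gaussian with variance $\|\bar h\|^2\le2c_0/\log n$. For small $c_0$, it follows that $|t_a|\le t_*$ for all units, except with probability $O(1/n)$.

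By Lemma B.1, every fixed moment of $y_a^{(j)}$ over weights and samples is bounded. Markov's inequality with a large enough moment gives $\mathbb E|y_a^{(j)}|^{48}\le n^{48c_0}$ for all units, except with probability $O(1/n)$. Hence all moments of $x_a$ and $u_a^{(j)}$ up to order $48$ are $\lesssim1$.

Regularity follows by downward induction. By Lemma 2.2, $\|A_j\|\le4$, $\|K_{j+1}\|\le2$ and $\|T_{j+1}\|\le8/\sqrt{\pi\rho_{j+1}}$. So $\|S_j\|\le32$, and $\rho_{j+1}\ge\rho_j^3$ gives $\|U_j\|\le300\rho_j^{-3/2}$. We also have

$$\|B_j\|\,\|A_j\|\le C\sqrt{\rho_j}\le1/2.\tag{11}$$

Denote the true cumulants by $\tilde K=\operatorname{Cov}u$, $\tilde T=\kappa_3(u)$, $\tilde S=\operatorname{Cov}Z$ and $\tilde U=\kappa_3(Z)$. Put $\tilde\Gamma=B\operatorname{off}(\tilde S)B$. The relations $\tilde S_j=A_j\tilde K_{j+1}A_j^T$ and $\tilde U_j=A_j\cdot\tilde T_{j+1}$ are exact. At the top layer, $\mathbb Eu=0$, $\tilde K=K$, $\tilde T=T$ and $\|\kappa_4(u)\|_F\lesssim n^{1/2}$.

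Now let $j<\ell$. The masks are independent. So in a joint cumulant whose arguments involve distinct units, $u_a^k$ can be replaced by $f_k(t_a,Z_a)$. The definitions in Section 2.1 say that

$$f_1=\beta z+\tfrac12\gamma\beta^2(z^2-s^2)+(\text{order }3),\qquad f_2=1+\theta\beta z+(\text{order }2),\qquad f_3=\lambda+(\text{order }1).$$

Here $z$ has order $1$, and $z^2-s^2$ has order $2$. When applying Lemma B.2, we multiply every term by the indicator of $|t|\le t_*$. This changes nothing on our event.

We use the lemma through the following rule. If a cumulant involves $v$ distinct units and has total order at least $k$, then its sum of squares over those units is $\lesssim n^v\tau^k$. By Markov's inequality, conditionally on the upper weights, each use fails with probability at most $n^{-2c_0}$. There are $O(1)$ uses per layer, so the total failure probability is $O(n^{-c_0})$.

**Means and covariances.** Since $\mathbb EZ_a=0$, the mean $\mathbb Eu_a$ is the mean of a function of order $2$. So $\|\mathbb Eu\|^2\lesssim n\tau^2=1$.

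For $a\ne b$, we have $\tilde K_{ab}=\tilde\Gamma_{ab}$ up to terms of total order at least $3$. Also $\mathbb Eu_a^2-1$ is the mean of a function of order $1$. Hence

$$\|\tilde K-I-\tilde\Gamma\|_F^2\lesssim n^2\tau^3+n\tau+\|\mathbb Eu\|^4\lesssim n^{1/2}.$$

By (11), $\|\tilde\Gamma_j-\Gamma_j\|_F\le\frac14\|\tilde K_{j+1}-K_{j+1}\|_F$. Summing a geometric series gives, uniformly in $j$,

$$\|\tilde K_j-K_j\|_F,\ \ \|\tilde S_j-S_j\|_F,\ \ \|\tilde K_j\|\lesssim n^{1/4},\qquad\|\tilde K_j\|_F\lesssim n^{1/2}.\tag{12}$$

**Fourth cumulants.** We claim that

$$\|\kappa_4(u^{(j)})\|_F\lesssim n^{3/4}.\tag{13}$$

We sort the entries by their number of distinct indices.

- *Four distinct indices.* The entry equals that of $B\cdot\kappa_4(Z)$, up to total order at least $5$. The squared errors sum to $\lesssim n^4\tau^5=n^{3/2}$.
- *Three distinct indices.* We have
$$\kappa(u_a,u_a,u_b,u_c)=\kappa(u_a^2,u_b,u_c)-2(\mathbb Eu_a)\,\kappa(u_a,u_b,u_c)-2\tilde K_{ab}\tilde K_{ac}.$$
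The first two terms contribute $\lesssim n^3\tau^3=n^{3/2}$ to the sum of squares. The third contributes at most $4\|\tilde K\|^2\|\tilde K\|_F^2\lesssim n^{3/2}$.
- *Two distinct indices.* The cumulant is a polynomial in the joint moments of $u_a$ and $u_b$, and it vanishes if they factor. Its absolute value is therefore $\lesssim\sum_{i,k\le3}|\operatorname{Cov}(u_a^i,u_b^k)|$. These entries contribute $\lesssim n^2\tau^2=n$.
- *One index.* These entries contribute $\lesssim n$.

By (11), $\|B\cdot\kappa_4(Z)\|_F\le\frac1{16}\|\kappa_4(u^{(j+1)})\|_F$. Another geometric series proves (13).

We need one consequence of this bound. Let $\Sigma=\operatorname{Cov}\xi$. Applied at layer $j+1$, the bounds (12) and (13) give $\|\Sigma\|\lesssim\tau^{3/2}$, $\|\Sigma\|_F\lesssim\tau$ and $\|\kappa_4(\xi)\|_F\lesssim\tau^{5/2}$. For symmetric $M$ with $\|M\|_F=1$,

$$\operatorname{Var}(\xi^TM\xi)\le\|\kappa_4(\xi)\|_F+2\|\Sigma\|^2\lesssim\tau^{5/2}.$$

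By (10), $\operatorname{Var}\|\xi\|^2\lesssim\tau^2$. So Cauchy–Schwarz gives $\|\operatorname{Cov}(\|\xi\|^2,\xi\xi^T)\|_F^2\lesssim\tau^{9/2}$. These bounds depend only on the upper weights. For distinct $a,b,c$, integrating the three Gaussian rows gives

$$\mathbb E_{W_j}\,\kappa(Z_a,Z_a,Z_b,Z_c)^2=2\|\kappa_4(\xi)\|_F^2+\big\|\operatorname{Cov}(\|\xi\|^2,\xi\xi^T)-2\Sigma^2\big\|_F^2\lesssim\tau^{9/2}.\tag{14}$$

**Third cumulants.** Let $T^\sharp$ be the tensor in $\Phi(t_j,\tilde S_j,\tilde U_j)$. We compare it with $\tilde T$.

- *One index.* We have $|\tilde T_{aaa}-\lambda(t_a)|\lesssim|\mathbb Eu_a^3-\lambda(t_a)|+|\mathbb Eu_a|$. The squares sum to $\lesssim n^{1/2}$.
- *Two distinct indices.* Here $\tilde T_{aab}=\operatorname{Cov}(u_a^2,u_b)-2(\mathbb Eu_a)\tilde K_{ab}$. The first term is $\theta(t_a)\tilde\Gamma_{ab}$, up to total order at least $3$. The squared errors sum to $\lesssim n^2\tau^3+\|\mathbb Eu\|^2\|\tilde K\|^2\lesssim n^{1/2}$.
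- *Three distinct indices.* Expand the three copies of $f_1$. The linear terms give $(B\cdot\tilde U)_{abc}$. For the terms with one quadratic and two linear factors, use
$$\kappa(Z_a^2,Z_b,Z_c)=2\tilde S_{ab}\tilde S_{ac}+\kappa(Z_a,Z_a,Z_b,Z_c).$$
They give $\Xi(t,\tilde\Gamma)_{abc}$, with an error controlled by (14). All other terms have total order at least $5$. The squared errors sum to $\lesssim n^3\tau^{9/2}=n^{3/4}$.

Thus $\|\tilde T_j-T^\sharp\|_F\lesssim n^{3/8}$.

Next, column $a$ of $\tilde S$ is $\sqrt{n_{j+1}}\,W_j\Sigma w_a$. Gaussian concentration gives $\|\Sigma w_a\|\lesssim\|\Sigma\|_F$ for all $a$, with high probability. So the columns of $\tilde\Gamma$ have norm $\lesssim1$. By (4), (11) and (12),

$$\|T^\sharp-T_j\|_F-\tfrac18\|\tilde T_{j+1}-T_{j+1}\|_F\lesssim n^{1/4}.$$

A last geometric series shows that $\|\tilde T_j-T_j\|_F$ and $\|\tilde U_j-U_j\|_F$ are $\lesssim n^{3/8}$ for all $j$.

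**Repeated indices of $S$ and $U$.** The entries $\tilde S_{aa}-s^2$, $\tilde U_{aab}$ and $\tilde U_{aaa}$ have total orders $2$, $3$ and $1$. Their sums of squares are $\lesssim n\tau^2$, $n^2\tau^3$ and $n\tau$, each of which is at most $n^{1/2}$. Combine this with the bounds on $\tilde S-S$ and $\tilde U-U$. Dividing all Frobenius norms by $\sqrt{n_j}$ completes the proof. ∎

## C Proofs of the limits on depth and inference

*Proof of Theorem 4.1.* Let $m\le i$ be minimal with $\rho_1\cdots\rho_m\le n^{-3\alpha-1}$. Then $2^m\le2n^{3\alpha+1}$. We show that valid answers can be computed from $W_0,\dots,W_{m-1}$ and $O(n^{3/2})$ further bits.

**Dropout damps each query.** Write $\phi_j(y)=\sqrt{2/\rho_j}\,D_jr(y)$. For a query $g$, put $g_0(y)=\mathbb E_{D_0}g(\phi_0(y))$, and define recursively

$$\bar g_j(v)=\mathbb E_{y\sim\mathcal N(0,vI)}\,g_j(y),\qquad\Delta_j(h)=g_j(W_jh)-\bar g_j\big(\|h\|^2/n_{j+1}\big),\qquad g_{j+1}(y)=\mathbb E_{D_{j+1}}\Delta_j(\phi_{j+1}(y)).$$

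The function $g_j$ depends only on $W_0,\dots,W_{j-1}$, and $|g_j|\le2^j$. By telescoping,

$$\mathbb Eg(x)=\sum_{j<m}\mathbb E\,\bar g_j(N_{j+1})+\mathbb Eg_m(y^{(m)}).\tag{15}$$

Let $V_j=\sup_y\mathbb E_W\,g_j(y)^2$, so that $V_0\le1$. For nonzero $h,h'\ge0$, the Gaussian vectors $W_jh$ and $W_jh'$ have coordinatewise correlation $\cos(h,h')$. Apply (T5) over $W_j$, and then Cauchy–Schwarz over the lower weights. This gives $\mathbb E_W\Delta_j(h)\Delta_j(h')\le V_j\cos(h,h')$. Also $\Delta_j(0)=0$.

For $v=r(y)$ and independent masks $D,D'$ with keep rate $p$, using the convention $0/0=0$,

$$\mathbb E\cos(Dv,D'v)=\sum_a\Big(\mathbb E\frac{D_{aa}v_a}{\|Dv\|}\Big)^2\le p\sum_a\mathbb E\frac{D_{aa}v_a^2}{\|Dv\|^2}\le p.$$

Hence $V_{j+1}\le\rho_{j+1}V_j$. Since $y^{(m)}$ is independent of the lower weights, the last term of (15) has mean square at most $n^{-3\alpha-1}$. With probability at least $1-4/n$, its absolute value is at most $n^{-\alpha}/2$ for every query.

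**The other terms need few bits.** We have $\mathbb E\bar g_j(N_{j+1})=\int g_j\,d\nu_j$. Here $\nu_j$ is the mixture of $\mathcal N(0,vI_d)$, with $d=n_j$ and $v$ distributed as $N_{j+1}$. This mixture does not depend on the query. It suffices to describe it to $L^1$ error $n^{-\alpha'}$, where $\alpha'=4\alpha+2$. We do this by moment matching, as in Ghosal and van der Vaart (2001).

Apply Lemma B.1 with large $k$. With probability $1-o(1)$, every mixing law has mass at most $n^{-\alpha'-1}$ outside $[1/2,3/2]$. Move this mass to $1$. By Carathéodory's theorem, some law with at most $d+1$ atoms in this interval has the same first $d$ moments.

If $p_v$ is the density of $\mathcal N(0,vI_d)$, then

$$\int\frac{p_vp_{v'}}{p_1}=\big(1-(v-1)(v'-1)\big)^{-d/2}=\sum_kb_k(v-1)^k(v'-1)^k,\qquad b_k\ge0.$$

So the densities $\nu,\nu'$ of the two moment-matched mixtures satisfy

$$\|\nu-\nu'\|_{L^1}^2\le\int\frac{(\nu-\nu')^2}{p_1}\le4\sum_{k>d}b_k4^{-k}\le4\cdot2^{-d}\sum_kb_k2^{-k}=4\cdot2^{-d/2}.$$

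Round the atoms and their masses to multiples of $n^{-\alpha'-3}$. Since $\|p_v-p_{v'}\|_{L^1}\le C\sqrt d\,|v-v'|$ in this range, the total error is at most $n^{-\alpha'}$. All $m$ descriptions together use $O(mn_0\log n)=O(n^{3/2})$ bits.

The oracle answers with the sum in (15), evaluated on these descriptions. On the exceptional event, it answers exactly.

**Counting.** Condition on $W_0,\dots,W_{m-1}$ and on the algorithm's coins. Outside the exceptional event, its output and all permutations of that output lie in a fixed list of $\exp(O(n^{3/2}))$ matrices. The list is independent of $W_i$.

For each nonzero $\hat W$ in the list, $\langle\hat W,W_i\rangle/\|\hat W\|_F$ is $\mathcal N(0,1/n_{i+1})$. It exceeds $n^{0.3}$ with probability at most $\exp(-n^{1.6}/2)$. A union bound, together with $\|W_i\|_F\ge\sqrt n/2$, finishes the proof. ∎

*Proof of Proposition 4.2.* With probability $1-o(1)$, the vector $x$ has at most $2k_0$ nonzero entries, each at most $n$. Then $\bar x$ lies in a fixed set of size $\exp(Ck_0\log n)$. Put $v=r(y^{(1)})$. By Lemma B.1 and Gaussian tails, with probability $1-o(1)$ we also have $\|v\|^2\le2n_1$, $\|v\|_\infty\le C\sqrt{\log n}$ and $\|h^{(1)}\|^2\ge n_1/2$.

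Condition on the weights, on $v$, and on any coins used to compute $w$. There are at most $\exp(Ck_0\log n)$ possible outputs, and the mask $D_1$ is still independent. For a fixed unit vector $w$, we bound $\sum_a|w_a|v_a(D_1)_{aa}$.

The coordinates with $|w_a|>\log n/\sqrt{k_1}$ have $\sum|w_a|\le\sqrt{k_1}/\log n$. They contribute at most $C\sqrt{k_1/\log n}$.

The remaining terms are independent and lie in $[0,b]$, where $b=C\log^{3/2}n/\sqrt{k_1}$. Their sum has mean at most $\rho_1\|v\|\le\sqrt{2\rho_1k_1}$. By Chernoff's bound, the sum exceeds twice its mean plus $bz$ with probability at most $e^{-z}$. Take $z=k_1/\log^3n$, which is much larger than $k_0\log n$.

A union bound shows that the whole sum is at most $C\sqrt{k_1/\log n}$ for every possible output. Multiplying by $\sqrt{2/\rho_1}$ gives $\langle w,h^{(1)}\rangle\le C\sqrt{n_1/\log n}$. ∎

## D Toolbox

**(T1)** We have $\|M\cdot T\|\le\|M\|^3\|T\|$ and $\|M\cdot T\|_F\le\|M\|^3\|T\|_F$. For symmetric $T$,

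$$\|M\cdot T-M'\cdot T\|_F\le3\max(\|M\|,\|M'\|)^2\,\|T\|\,\|M-M'\|_F.$$

The same inequality holds with spectral norms in place of both Frobenius norms. To prove either version, change one mode at a time and flatten along that mode.

**(T2)** If $P,P',P''$ have columns $p_a,p'_a,p''_a$, then every flattening of $\sum_ap_a\otimes p'_a\otimes p''_a$ has norm at most $\|P\|\|P'\|\|P''\|$. This holds because the vectors $p'_a\otimes p''_a$ are columns of $P'\otimes P''$.

Also $\|\operatorname{off}S\|\le2\|S\|$ and $\|\operatorname{off}T\|\le27\|T\|$. For the latter, split the indices uniformly at random into $I_1,I_2,I_3$. The restriction of $T$ to $I_1\times I_2\times I_3$ has mean $\operatorname{off}(T)/27$.

**(T3)** If $f$ is $L$-Lipschitz and $S,S'$ are symmetric, then $\|f(S)-f(S')\|_F\le L\|S-S'\|_F$. Indeed, in terms of eigenpairs, the squared left side is $\sum_{i,j}(f(\lambda_i)-f(\lambda'_j))^2\langle u_i,u'_j\rangle^2$.

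If $f(0)=0$, the same bound holds when $f$ acts on the singular values of rectangular matrices. To see this, apply the odd extension of $f$ to $\begin{pmatrix}0&V\\V^T&0\end{pmatrix}$.

**(T4)** Let $d\ge d'$. With probability at least $1-2e^{-z^2/2}$, all singular values of a standard Gaussian $d\times d'$ matrix lie in $[\sqrt d-\sqrt{d'}-z,\ \sqrt d+\sqrt{d'}+z]$ (Davidson and Szarek, 2001).

For symmetric $d\times d$ matrices $M_i$ and independent standard Gaussians $g_i$, we have (Tropp, 2012)

$$\Pr\Big[\Big\|\sum_ig_iM_i\Big\|\ge z\Big]\le2d\exp\Big(-\frac{z^2}{2\|\sum_iM_i^2\|}\Big).$$

**(T5)** For $k\ge2$, an average of $N$ independent copies of $Y$ is within $C_kN^{-1/2}\|Y\|_{L^k}$ of $\mathbb EY$ in $L^k$. This is the Marcinkiewicz–Zygmund inequality.

If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $zI$, then

$$|\operatorname{Cov}(f(G),g(G'))|\le|z|\sqrt{\operatorname{Var}f(G)\operatorname{Var}g(G')}.$$

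This is Gebelein's inequality, and it follows from the Hermite expansion.
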